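\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bq}{{\boldsymbol q}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bF}{{\boldsymbol F}}
\newcommand{\bD}{{\boldsymbol \Delta}}
\newcommand{\bxi}{{\boldsymbol \xi}}
\newcommand{\hg}{\hat{\boldsymbol g}}
\newcommand{\reals}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\hP}{\hat{\mathbb P}}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
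\numberwithin{equation}{section}

\title[Limits of residual-based EM]{A bag threshold and a polynomial slowdown for residual-based EM on the query-value model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the query-value model of multiple instance regression, each of $m$ bags holds $n$ standard Gaussian instances in $\reals^d$. A query direction selects one instance and a value direction labels it. Levien showed that regression on a random assignment points towards the value, and argued that, for aligned query and value, $dn^2(\ln n)^6$ bags let an EM iteration converge in $O(1)$ steps. We determine how far both parts of this statement extend to the iteration $\EM_0$, which alternates least squares with assignment by smallest residual. The iteration starts from a uniformly random assignment and reuses the same noiseless bags at every step. Fix the query-value angle $\theta\in[0,\pi/2)$, and let $n\to\infty$ with $d\ge\ln n$ and $m\ge dn$. The following hold with high probability. If $m\le dn^2(\ln n)^{2-\epsilon}$, the fraction of correctly assigned bags stays $o(1)$ forever. If $m\ge dn^2(\ln n)^{2+\epsilon}$, every bag is correctly assigned within $n^{\tan^2(\theta/2)+o(1)}\ln m$ steps. At least $n^{\tan^2(\theta/2)-o(1)}$ steps are needed however large $m$ is. The reason is that, on its way out from the origin, the estimate grows in length while its direction stays almost fixed.
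\end{abstract}
\maketitle

\section{Introduction}

In multiple instance regression (MIR) a label is attached to a set of feature vectors, called a bag. The label is produced by one unknown member of the bag, the active instance. The problem comes from drug design, where a molecule is a bag of conformations \cite{DLL,RP}. The original method of Ray and Page \cite{RP} alternates two steps. It fits a regression to one instance from each bag, and then reassigns each bag to the instance with the smallest residual.

Levien \cite{L} proposed a model in which such methods can be studied exactly. The instances $\bx^k_j$, for $k\in[m]$ and $j\in[n]$, are i.i.d.\ ${\rm Normal}(0,I_d)$. A \emph{query} $\bq^*$ selects the active instance and a \emph{value} $\bv^*$ labels it:
\begin{equation}\label{eq:model}
\xi^*_k=\argmax_{j}\ \bx^k_j\cdot\bq^*,\qquad y_k=\bx^k_{\xi^*_k}\cdot\bv^* .
\end{equation}
The noiseless limit of the EM algorithm gives a family of iterations $\EM_\kappa$ \cite{L}. The member $\EM_0$ is the Ray--Page alternation, and it is correctly specified at every angle $\theta$ between query and value. A second iteration, $\widetilde{\EM}_1$, linearizes EM-DD \cite{ZG} and is correctly specified only at $\theta=0$.

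The main observation of \cite{L} is that a uniformly random assignment is informative. For $\theta=0$ and $m\gtrsim dn^2(\ln n)^6$, its regression vector is accurate enough for a single step of $\widetilde{\EM}_1$, which suggests that polynomially many bags give convergence in $O(1)$ steps. The analysis covers one step, and the later dynamics are left open. The experiments in \cite{L} also show an unexplained threshold in $n$ above which $\EM_0$ stops converging.

We follow $\EM_0$ from the random assignment for all time, at every fixed $\theta\in[0,\pi/2)$. The statement about the number of bags extends to all these angles, and the exponent $6$ can be lowered to $2+\epsilon$. It cannot be lowered to $2-\epsilon$, even with unlimited iterations. The statement about the number of steps extends to no positive angle in this range, even with unlimited bags.

\subsection{Organization and contributions of this paper}
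All results concern $n\to\infty$ with $\theta\in[0,\pi/2)$ fixed, $d\ge\ln n$ and $m\ge dn^{\tan^2(\theta/2)+\epsilon}$. They hold with high probability.
\begin{itemize}
\item Section~\ref{sec:em} defines $\EM_0$ and writes it as a descent method.
\item Section~\ref{sec:ray} describes the trajectory for $\theta>0$ and $\|\bv^*\|=1$. For $n^{\tan^2(\theta/2)+o(1)}$ steps, the estimate stays close to the ray through the first regression vector. Its length at step $t\ge1$ is $\cos\theta+\sin\theta\sqrt{\ln t/\ln n}+o(1)$, and almost every bag is wrongly assigned (Theorem~\ref{thm:ray}).
\item Section~\ref{sec:threshold} gives the outcome. With $m\le dn^2(\ln n)^{2-\epsilon}$ bags, the match fraction is $o(1)$ at all times. With $m\ge dn^2(\ln n)^{2+\epsilon}$ bags, the assignment becomes exact within $n^{\tan^2(\theta/2)+o(1)}\ln m$ steps (Theorem~\ref{thm:threshold}).
\end{itemize}
The proofs are in Appendix~\ref{app:proofs}.

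\subsection{Related work}

\subsubsection{MIR with Gaussian instances}
The closest work is \cite{L}, from which we take the model, the iteration and the initialization. That a random assignment carries a signal of size $1/n$ is shown there, and earlier by Gupta and Saket \cite{GS} when the active instance is uniformly random. Both papers give sufficient conditions of order $dn^2$, up to logarithms, for a single regression. Our Lemma~\ref{lem:first} is a two-sided form of that calculation. The contribution of this paper is the analysis of all subsequent steps. Worst-case hardness of linear MIR is proved in \cite{RP,CSA}, and does not concern Gaussian bags.

\subsubsection{Gradient descent on extremal data}
Levien and GrandPre \cite{LG} derive limiting equations for gradient descent on softmax pooling, with a planted instance and $\ln n$ proportional to $d$. They find a phase in which the direction of the estimate is frozen and only scale parameters move. Theorem~\ref{thm:ray} shows a similar picture for a different model and algorithm.

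\subsubsection{Guarantees for EM and alternating minimization}
We compare the empirical update with its mean, following \cite{BWY}. Local convergence of alternating minimization is known for mixed linear and max-affine regression \cite{YCS,GPGR}, and our local argument for $\theta=0$ is of that type. Sharp global results for models such as phase retrieval are obtained in \cite{CPT}, using fresh samples at each step. Failure of randomly initialized EM is known for Gaussian mixtures \cite{JZBWJ,ZZXFD}. We are not aware of an earlier analysis of the full trajectory of the Ray--Page alternation on Gaussian bags.

\section{The $\EM_0$ assignment iteration}\label{sec:em}

\subsection{Notation}
For an assignment $\bxi\in[n]^m$, let $X(\bxi)$ be the $m\times d$ matrix with rows $\bx^k_{\xi_k}$. Almost surely all these matrices have rank $d$. The iteration starts from $\bxi^{(0)}\sim{\rm Uniform}([n]^m)$, independent of the data, and sets
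\begin{equation}\label{eq:em}
\bv^{(t)}=\argmin_{\bv}\|\by-X(\bxi^{(t)})\bv\|,\qquad
\xi^{(t+1)}_k=\argmin_j|y_k-\bx^k_j\cdot\bv^{(t)}| ,
\end{equation}
with ties going to the smallest index. The \emph{match fraction} $f^{(t)}$ is the fraction of bags with $\xi^{(t)}_k=\xi^*_k$. The \emph{recovery time} is $T=\inf\{t:\bxi^{(t)}=\bxi^*\}$. From time $T$ on, $\bv^{(t)}=\bv^*$.

The iteration commutes with rescaling the labels, so we take $\|\bq^*\|=\|\bv^*\|=1$. Put
\[
a=\cos\theta,\qquad b=\sin\theta,\qquad \gamma=\tan(\theta/2),\qquad \bq^*=a\bv^*+b\bw,
\]
where $\bw$ is a unit vector orthogonal to $\bv^*$. Our standing assumption is that the data follow \eqref{eq:model} and
\begin{equation}\label{eq:A}
\theta\in[0,\pi/2)\text{ and }\epsilon>0\text{ are fixed},\qquad n\to\infty,\qquad d\ge\ln n,\qquad m\ge dn^{\gamma^2+\epsilon}.
\end{equation}
Since $\gamma<1$, the last condition holds for small $\epsilon$ whenever $m\ge dn$. Decreasing $\epsilon$ weakens all our hypotheses, so we assume $\epsilon\le1/2$.

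``With high probability'' means with probability tending to one. The positive constants $c,C$ depend only on $\theta$ and $\epsilon$ and may change from line to line. Error terms are uniform over the vectors and times under discussion. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $\mu>0$ and $B$ by
\[
n\phi(\mu)=\mu,\qquad B=(\ln\mu)^2 .
\]
Thus $\mu\sim\sqrt{2\ln n}$ is the typical maximum of $n$ standard normals. Note that $e^{-cB}$ is smaller than every power of $1/\mu$, while $e^{CB^2}=n^{o(1)}$.

\subsection{The iteration as a descent method}
Fix $\bv\ne0$ and write $r=\|\bv\|$, $\bu=\bv/r$ and $\bD=\bv-\bv^*$. In a generic bag, let $\bx^*$ be the active instance and $\bx_\xi$ the instance assigned by $\bv$. Define
\[
R=\bx^*\cdot\bD,\qquad S=\min_{j\ne\xi^*}|y-\bx_j\cdot\bv|,\qquad \zeta=y-\bx_\xi\cdot\bv .
\]
Then $|\zeta|=\min(|R|,S)$, and the bag is correctly assigned when $|R|<S$. With $\hE$ and $\hP$ denoting averages over the $m$ bags, put
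\[
\hat L=\hE\,\zeta^2,\qquad \hg=\hE[\zeta\bx_\xi],\qquad \hat A=\hE[\bx_\xi\bx_\xi^T],\qquad f(\bv)=\hP(\xi=\xi^*).
\]
In particular $f^{(t+1)}=f(\bv^{(t)})$. By the normal equations, the successor $\bv^+$ of $\bv$ satisfies
\begin{equation}\label{eq:descent}
\bv^+-\bv=\hat A^{-1}\hg,\qquad
\hat L(\bv)-\hat L(\bv^+)\ \ge\ \hE\big(\bx_\xi\cdot(\bv^+-\bv)\big)^2=\hg^T\hat A^{-1}\hg .
\end{equation}

\section{Asymptotic results for large bags}\label{sec:results}

\subsection{Preliminaries}
Because the bags are reused, we need concentration that is uniform in $\bv$. Let $\nu=n^{-\gamma^2-\epsilon/2}$. Consider the functions of a bag of the form $U=U_1U_2$, where $U_i=\bx_\xi\cdot\be_i+\bx^*\cdot\be_i'$. The vectors $\be_i,\be_i'$, and the vector $\bv$ defining $\xi$, are arbitrary.

\begin{lem}\label{lem:conc}
Assume \eqref{eq:A}. With high probability $\hP(y\ge1)\ge0.9$, and the following hold for all $\bv$, all such $U$ and all $\tau\in\reals$.
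\begin{enumerate}
\item[(i)] If $E$ is $\{U>\tau\}$ or $\{\xi=\xi^*\}$, then $|\hP(E)-\bbP(E)|\le\sqrt{\nu\bbP(E)}+\nu$.
\item[(ii)] If each $|U_i|$ is bounded by $2\max_j|\bx_j\cdot\be|$ for some unit vector $\be$, which may depend on $i$, then $|\hE U-\E U|\le C\mu\sqrt{\nu\E|U|}+C\mu^2\nu$.
\end{enumerate}
\end{lem}

Our statements about all times come from a barrier around $\bv^*$, namely the shell
\[
\mathcal S=\{\bv:\ \mu^{-23}\le\|\bD\|\le\mu^{-22}\}.
\]

\begin{lem}\label{lem:barrier}
On the event of Lemma~\ref{lem:conc}, the following hold.
\begin{enumerate}
\item[(i)] For $\bv\ne\bv^*$, we have $f(\bv)\le C(1+\mu/\|\bD\|)\hat L(\bv)^{1/3}+2\nu$.
\item[(ii)] If $\hat L(\bv)\le\mu^{-5}$ and $\min(\|\bv\|,\|\bv^+\|)\le2$, then $\|\bv^+-\bv\|\le C\mu^2\hat L(\bv)^{1/2}$.
\item[(iii)] Once $\hat L(\bv^{(t)})<\min(\mu^{-52},\inf_{\mathcal S}\hat L)$, the iterates stay on one side of $\mathcal S$ forever.
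\end{enumerate}
\end{lem}

\subsection{The first value vector}
Let $\bu^{(t)}=\bv^{(t)}/\|\bv^{(t)}\|$, and let $\delta_0$ be the angle between $\bv^{(0)}$ and $\bv^*$.

\begin{lem}\label{lem:first}
Assume \eqref{eq:A}. With high probability, $f^{(0)}\le n^{-1/2}$, $\|\bv^{(0)}\|\le n^{-c}$, and
\[
\sin\delta_0\asymp\min\big(1,\ n\mu\sqrt{d/m}\big),\qquad \cos\delta_0\ge-o(1),\qquad |\bu^{(0)}\cdot\bw|\le B^{1/4}\mu^{-1}\sin\delta_0 .
\]
\end{lem}

\subsection{Motion along a ray when query and value are unaligned}\label{sec:ray}

\begin{thm}\label{thm:ray}
Assume \eqref{eq:A} and $\theta>0$. With high probability there is a time $T_1=n^{\gamma^2+o(1)}$ such that, uniformly for $1\le t\le T_1$,
\[
\|\bv^{(t)}\|=\cos\theta+\sin\theta\sqrt{\frac{\ln t}{\ln n}}+o(1),\qquad
\|\bu^{(t)}-\bu^{(0)}\|\le\mu^{-5},\qquad f^{(t)}\le n^{-c}.
\]
In particular $T\ge n^{\tan^2(\theta/2)-o(1)}$, however large $m$ is.
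\end{thm}

The idea is as follows. The predictions $\bx_j\cdot\bv$ in a bag fill the interval $[-r\mu,r\mu]$ densely. A label inside this interval is fitted almost perfectly by a wrong instance, and has little effect on the next regression. The update is therefore driven by labels near or beyond $r\mu$. Typical labels are close to $a\mu$, and those beyond $r\mu$ form a fraction $n^{-(r-a)^2/b^2+o(1)}$ of the data. These bags are also wrongly assigned, so on average they lengthen $\bv$ without turning it. Reaching $r=1$ takes $n^{(1-a)^2/b^2+o(1)}$ steps, and $(1-a)/b=\gamma$.

\subsection{The threshold in the number of bags}\label{sec:threshold}

\begin{thm}\label{thm:threshold}
Assume \eqref{eq:A}. Each of the following holds with high probability.
\begin{enumerate}
\item[(a)] If $m\le dn^2(\ln n)^{2-\epsilon}$, then $\sup_{t\ge0}f^{(t)}=o(1)$, and so $T=\infty$. For $\theta>0$ the supremum is at most $n^{-c}$.
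\item[(b)] If $m\ge dn^2(\ln n)^{2+\epsilon}$, then $T\le n^{\gamma^2+o(1)}\ln m$. For $\theta=0$, $T\le C\ln m$.
\end{enumerate}
\end{thm}

Turning $\bv$ through an angle of order $1/\mu$ reorders the extreme instances of a bag. The ray must therefore pass within about $1/\mu$ of $\bv^*$ for the active instances to be selected. By Lemma~\ref{lem:first}, this requires $m$ of order $dn^2\mu^4$. If the ray misses, the estimate grows past length one, and its loss falls below the loss at every point of $\mathcal S$. It can then never reach $\bv^*$.

Part (b) needs more work when $\theta>0$. In the bags that drive the update, $\bx^*\cdot\bq^*$ and $\bx^*\cdot\bv^*$ are both close to $\mu$. The loss therefore has a narrow valley through $\bv^*$ in the direction $\bv^*-\bq^*$. We show that the iterates fall into this valley and follow it to $\bv^*$ without escaping on the far side.

\subsection{Implications for random initialization}
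Suppose that $m\ge dn^2(\ln n)^{2+\epsilon}$ and $\ln m=n^{o(1)}$. The two theorems then determine the exponent of the recovery time:
\[
\frac{\ln T}{\ln n}\longrightarrow\tan^2(\theta/2)\qquad\text{in probability.}
\]
At the angle $\theta=\pi/4$ used in the experiments of \cite{L}, the exponent is $3-2\sqrt2$. Theorem~\ref{thm:threshold} is an asymptotic counterpart of the threshold seen in those experiments.

A consistent first direction does not guarantee recovery. Let $\theta>0$ and $dn^2\ln n\ll m\le dn^2(\ln n)^{2-\epsilon}$. Then $\delta_0\to0$, and by Theorem~\ref{thm:ray} the iterates pass within $o(1)$ of $\bv^*$. Even so, the match fraction never exceeds $n^{-c}$.

The obstruction belongs to the algorithm, since the data determine $\bxi^*$ as soon as $m\ge d+1$. Indeed, for fixed assignments $\bxi\ne\bxi'$, some maximal minor of $[X(\bxi),X(\bxi')\bv^*]$ is a nonzero polynomial in the instances. Almost surely, then, only $\bxi^*$ fits the labels exactly.

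\section{Conclusion}
Under \eqref{eq:A}, randomly initialized $\EM_0$ recovers the assignment above a threshold of $dn^2(\ln n)^{2+o(1)}$ bags and never recovers it below. Above the threshold it takes $n^{\tan^2(\theta/2)+o(1)}$ steps, up to a factor $\ln m$. Extra iterations cannot make up for missing bags, and extra bags cannot lower the exponent of the running time.

We have not treated $\theta=\pi/2$, dimensions below $\ln n$, samples smaller than $dn^{\gamma^2+\epsilon}$, or the critical window. Our lower bounds also make no claim about $\widetilde{\EM}_1$ or about schedules that use $\kappa>0$. Their steps need not decrease $\hat L$, so the barrier argument does not apply to them.

\appendix

\section{Notation}\label{app:notation}
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
$m,\ n,\ d$ & Numbers of bags, of instances per bag, and of features\\
$a,\ b,\ \gamma$ & $\cos\theta$, $\sin\theta$, $\tan(\theta/2)$\\
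$\mu,\ B,\ \nu$ & $n\phi(\mu)=\mu$, $B=(\ln\mu)^2$, $\nu=n^{-\gamma^2-\epsilon/2}$\\
$r,\ \bu,\ \bD$ & Length, direction and error of the estimate $\bv$\\
$M,\ z_j$ & $\bx^*\cdot\bq^*$ and $\bx_j\cdot\bu$\\
$|R|,\ S,\ |\zeta|$ & Absolute residuals of the active, best inactive and assigned instances\\
$J,\ L,\ Q$ & $\E|\zeta|$, $\E\zeta^2$, $\E[R^2;|R|<S]$\\
$P_r,\ \iota(z)$ & $\bbP(y>r\mu)$ and $n\phi(z)=\mu e^{(\mu^2-z^2)/2}$\\
$\beta,\ \eta,\ \rho,\ K,\ \Lambda$ & Rescaled coordinates of $\bD$, Eq.~\eqref{eq:coords}\\
$N\bu,\ \bF$ & Mean contributions of wrong and correct assignments, Eq.~\eqref{eq:NF}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

We use the following description of a bag. The score $M=\bx^*\cdot\bq^*$ is the maximum of $n$ standard normals, and its density is at most $C\mu$. The part of $\bx^*$ orthogonal to $\bq^*$ is an independent standard Gaussian. Hence
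\begin{equation}\label{eq:smallball}
\bbP(|\bx^*\cdot\be|\le\tau\|\be\|)\le C\mu\tau\qquad\text{for all }\be\ne0,\ \tau>0.
\end{equation}
Given $\bx^*$, the inactive instances are i.i.d.\ standard Gaussians conditioned on $\bx\cdot\bq^*<M$. Their projections $z_j=\bx_j\cdot\bu$ have density $\phi(z)p(z)/\Phi(M)$, where
\[
p(z)=\bbP(\bx\cdot\bq^*<M\mid \bx\cdot\bu=z,\ M),\qquad \bx\sim{\rm Normal}(0,I_d)\text{ independent of }M.
\]

\subsection{The preliminary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The claim about $\hP(y\ge1)$ follows from $y/\mu\to a$ in probability.

A class defined by a Boolean formula in $s$ polynomial inequalities of degree at most $D$, with $k$ real parameters, has VC dimension at most $2k\log_2(8eDs)$ \cite{GJ}. For the events in (i) we have $k=O(d)$, $D=O(1)$ and $s=O(n^2)$. The dimension is thus at most $V=Cd\ln n$. The relative Vapnik--Chervonenkis inequality \cite[Theorem~5.1]{BBL} gives, with probability at least $1-1/n$ and for all $E$ in the class,
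\[
|\hP(E)-\bbP(E)|^2\le4\max\big(\hP(E),\bbP(E)\big)\,\frac{V\ln(2em/V)+\ln(8n)}m .
\]
The last fraction is $o(\nu)$ by \eqref{eq:A}. This proves (i).

For (ii), choose $\tau_0=C\mu^2$ so that $\bbP(|U|>\tau_0)$ and $\E[|U|;|U|>\tau_0]$ are at most $\nu$. Integrate (i) for $U$ and $-U$ over $[0,\tau_0]$. By Cauchy--Schwarz, the error for $U$ clipped to $[-\tau_0,\tau_0]$ is at most $2\sqrt{\nu\tau_0\E|U|}+2\nu\tau_0$.

By (i), at most $6\nu m$ bags have $|U|>\tau_0$. They contribute at most $4m^{-1}\max_I\|X_I\|^2$ to $\hE|U|$, where $X_I$ ranges over matrices formed from $s=\lceil6\nu m\rceil$ of the $mn$ instances. Each such matrix has norm at most $\sqrt s+\sqrt d+x$ with probability at least $1-2e^{-cx^2}$ \cite{V}. A union bound gives $\max_I\|X_I\|^2\le C(d+s\ln(en/\nu))\le C\mu^2\nu m$ with high probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
(i) For $\tau>0$ we have $f(\bv)\le\hP(|R|<\tau)+\hat L/\tau^2$. Apply Lemma~\ref{lem:conc}(i) and \eqref{eq:smallball}, and let $\tau\downarrow\hat L^{1/3}$.

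(ii) Let $\be=e_1\bu+\be_2$ with $0\ne\be_2\perp\bu$. Condition on $\bx^*$ and all $z_j$, which determines $\xi$. For inactive $j$, the conditional density of $\bx_j\cdot\be/\|\be_2\|$ is at most $1/p(z_j)$. For $p_0\le1/2$, the expected number of inactive $j$ with $p(z_j)\le p_0$ is at most
\[
(n-1)\,\E\left[\frac{p_0}{\Phi(M)}\int2(1-p(z))\phi(z)\,dz\right]=2p_0(n-1)\,\E\frac{1-\Phi(M)}{\Phi(M)}=2p_0 .
\]
With \eqref{eq:smallball} this gives $\bbP(|\bx_\xi\cdot\be|\le\tau\|\be_2\|)\le C\mu\tau+2p_0+2\tau/p_0$. The bound is at most $1/4$ for $p_0=1/20$ and $\tau=c/\mu$. By Lemma~\ref{lem:conc}(i), $\hE(\bx_\xi\cdot\be)^2\ge c\|\be_2\|^2/\mu^2$ for all $\bv$ and $\be$.

Now take $\be=\bv^+-\bv$. By \eqref{eq:descent}, $\|\be_2\|\le C\mu\hat L^{1/2}$. By Markov's inequality and Lemma~\ref{lem:conc}, some bag satisfies
\[
y\ge1,\qquad |\zeta|\le2\hat L^{1/2},\qquad |\bx_\xi\cdot\be|\le2\hat L^{1/2},\qquad |\bx_\xi\cdot\be_2|\le2\mu\|\be_2\| .
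\]
In this bag $|z_\xi e_1|\le C\mu^2\hat L^{1/2}=o(1)$. Hence $z_\xi r=y-\zeta$ and $z_\xi(r+e_1)$ both exceed $1/2$. One of $r$ and $|r+e_1|=|\bu\cdot\bv^+|$ is at most $2$, so $z_\xi\ge1/4$. Therefore $|e_1|\le C\mu^2\hat L^{1/2}$.

(iii) The loss never increases, so no later iterate lies in $\mathcal S$. By (ii), a step across $\mathcal S$ would have length at most $C\mu^{-24}$, which is less than the width of $\mathcal S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
The bound on $f^{(0)}$ is Markov's inequality. The bag mean $\bar\bx$ is independent of the differences $\bx_j-\bar\bx$, which determine $y-\bar\bx\cdot\bv^*$. A uniformly chosen instance $\bx$ therefore satisfies $\E[y\bx]=\E[y\bar\bx]=\bv^*/n$.

Write $X(\bxi^{(0)})=[X_1,X_2]$, where $X_1$ holds the coordinates along $\bv^*$ and $\bw$. Both blocks are standard Gaussian, and $X_2$ is independent of $(X_1,\by)$. By Chebyshev's inequality, regression on $X_1$ alone gives $\tilde\bv=\bv^*/n+O_{\bbP}(\mu/\sqrt m)$. Let $\mathsf P$ project orthogonally to the columns of $X_1$. Then $\|\mathsf P\by\|\asymp\mu\sqrt m$ with high probability. The two blocks of $\bv^{(0)}$ are
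\[
\bv_2=(X_2^T\mathsf PX_2)^{-1}X_2^T\mathsf P\by,\qquad \bv_1=\tilde\bv-(X_1^TX_1)^{-1}X_1^TX_2\bv_2 .
\]
With high probability the singular values of $\mathsf PX_2$ are of order $\sqrt m$, and $\|X_2^T\mathsf P\by\|\asymp\sqrt d\,\|\mathsf P\by\|$. Thus $\|\bv_2\|\asymp\mu\sqrt{d/m}$. Given $(X_1,\by,\mathsf PX_2)$, the vector $\bv_1-\tilde\bv$ is centered Gaussian with covariance $\|\bv_2\|^2(X_1^TX_1)^{-1}$. So $\bv_1=\bv^*/n+O_{\bbP}(\|\bv_2\|/\sqrt d)$. All claims follow, because $\sqrt d\ge c\mu$ and $B\to\infty$.
\end{proof}

From now on we work on the events of Lemmas~\ref{lem:conc} and~\ref{lem:first}. Probabilities and expectations refer to a generic bag, with $\bv$ held fixed. Until Section~\ref{app:aligned} we assume $\theta>0$.

\subsection{Labels and residuals}
Let $\pi$ be the density of $y$. Put $P_r=\bbP(y>r\mu)$ and $\iota(z)=n\phi(z)=\mu e^{(\mu^2-z^2)/2}$.

\begin{lem}\label{lem:label}
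\leavevmode
\begin{enumerate}
\item[(i)] $P_r=n^{-(r-a)_+^2/b^2+o(1)}$, locally uniformly in $r\in(0,1/a)$.
\item[(ii)] The hazard rate $\pi(x)/\bbP(y>x)$ is at most $C\mu$ on $[0,3\mu]$. For fixed $\alpha>0$ it is at least $c_\alpha\mu$ when $x\ge(a+\alpha)\mu$. Also $\bbP(y<-x)\le n^{-c}\bbP(y>x)$ for $x\ge a\mu/2$.
\item[(iii)] If $0<r\le1+1/\mu$ and $|x|\le x_0\le r\mu$, then
$\pi(x)/\iota(x/r)\le e^{-c\mu(x_0-x)}\pi(x_0)/\iota(x_0/r)$.
\item[(iv)] Given $y\in[0,\mu+2]$, the variable $\mu(M-\mu)$ has density at most $C$, and exceeds $\ell$ in absolute value with probability at most $Ce^{-c\ell}$.
\end{enumerate}
\end{lem}

\begin{proof}
The joint density of $(y,M)$ is $n\phi(y)\,b^{-1}\phi((M-ay)/b)\,\Phi(M)^{n-1}$. Hence $\pi=\iota\chi$, where $\chi(x)=\E\,\Phi(ax+bZ)^{n-1}$ and $Z$ is standard normal. The function $\chi$ is increasing. It is log-concave because marginals of log-concave functions are log-concave \cite{P}.

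The power $\Phi(x)^{n-1}$ is at least $c$ for $x\ge\mu$, and is smaller than every power of $1/n$ for $x\le\mu-1$. For fixed $r\in(0,1/a)$ this gives
\[
\chi(r\mu)=n^{-(1-ar)^2/b^2+o(1)},\qquad \pi(r\mu)=n^{-(r-a)^2/b^2+o(1)} .
\]
By concavity, $(\ln\chi)'\ge c\mu$ on $(-\infty,\mu+2]$, and $(\ln\pi)'\le-c_\alpha\mu$ beyond $(a+\alpha)\mu$. The second inequality gives the lower bound on the hazard rate. The upper bound follows from $\bbP(y>x)\ge n\chi(x)(1-\Phi(x))$. The two bounds give (i) for $r>a$, and monotonicity gives the rest of (i). For $x\ge a\mu/2$ we have $\pi(-x)/\pi(x)\le\chi(0)/\chi(a\mu/2)\le n^{-c}$, which completes (ii).

In (iii), the left side equals $\chi(x)\exp(x^2(r^{-2}-1)/2)$. Passing from $x_0$ to $x$ multiplies the first factor by at most $e^{-c\mu(x_0-x)}$ and the second by at most $e^{3(x_0-x)}$.

In (iv), the conditional density is log-concave. Its logarithmic derivative at $x$ is $e^{-x}-(1-ay/\mu)/b^2+o(1)$, locally uniformly in $x$. Since $c\le(1-ay/\mu)/b^2\le C$, both claims follow.
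\end{proof}

Define the regions
\[
\mathcal R=\{\bv:\ 0<r\le1+1/\mu,\ |\bu\cdot\bq^*|\le(1+a)/2\},\qquad \mathcal R'=\{\bv\in\mathcal R:\ r\ge0.9a,\ \bv\ne\bv^*\}.
\]
On $\mathcal R$ we have $P_r\ge n^{-\gamma^2-o(1)}\ge1/n$. Put $\alpha_0=(1-a)/8$. If $\bv\in\mathcal R$ and $M\ge\mu-1$, a Gaussian tail bound gives
\begin{equation}\label{eq:p}
p(z)\ge1-n^{-c}\qquad\text{for }|z|\le(1+2\alpha_0)\mu .
\end{equation}
The density of an inactive $z_j$ is then at least $\phi/2$ on this range, and at most $2\phi$ everywhere. Let $S(z)$ be the distance from $z$ to the nearest inactive $z_j$, so that $S=rS(y/r)$. Conditional independence gives
\begin{align}
\bbP(S(z)>x\mid\bx^*)&\le e^{-cx\iota(z)} &&\text{if }|z|\le\mu,\ 0\le x\le1,\label{eq:S1}\\
\bbP(S(z)>x\mid\bx^*)&\ge c &&\text{if }z\ge z_0,\ 0\le z_0\le\mu,\ x\le C/\iota(z_0).\label{eq:S2}
\end{align}

\emph{Discarded events.} In expectations we discard three events without further comment:
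\begin{itemize}
\item $M<\mu-1$;
\item $S(\bar z)>1/2$, where $\bar z$ is $y/r$ clipped to $[-\mu,\mu]$;
\item $\max_j|\bx_j\cdot\be|>C\mu$ for one of the boundedly many unit vectors $\be$ involved.
\end{itemize}
Their total probability is at most $n^{-10}$. For the second event, note that the expected number of inactive $z_j$ within $1/2$ of $\bar z$ is at least $e^{c\mu}$. Since $|\zeta|\le|R|$, Cauchy--Schwarz bounds their contribution to an expectation carrying a factor $|\zeta|^i$, $i\in\{0,1,2\}$, by $n^{-4}\|\bD\|^i$. This is absorbed in every bound below. Off these events, $S\le(|y|-r\mu)_++r/2$.

Let $\bv_\perp$ be the part of $\bv$ orthogonal to $\bv^*$ and $\bw$, and set
\begin{equation}\label{eq:coords}
\beta=\mu^2\bD\cdot\bv^*,\quad \eta=\gamma\mu^2\bD\cdot\bw,\quad \rho=\beta+\eta,\quad K=\mu\|\bv_\perp\|,\quad \Lambda=|\rho|+K+\frac{|\eta|}{\mu^2}.
\end{equation}
Then $c\|\bD\|\le\Lambda\le C\mu^2\|\bD\|$. Since $\bx^*\cdot\bw=(M-ay)/b$ and $\gamma b=1-a$,
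\begin{equation}\label{eq:R}
\mu R=\rho\,\frac y\mu+\frac{\eta}{1-a}\,\frac{M-y}{\mu}+KZ ,
\end{equation}
where $Z$ is standard normal and independent of $(y,M,S)$. Write $J=\E|\zeta|$ and $L=\E\zeta^2$.

\begin{lem}\label{lem:res}
Let $\bv\in\mathcal R'$.
\begin{enumerate}
\item[(i)] $\E S\le C\mu P_r$. If $r\ge a+\alpha$ for a fixed $\alpha>0$, and $1\le\ell\le\mu^2$, then
\[
\E[S;\ |y-r\mu|+S>\ell/\mu]\le C\mu e^{-c_\alpha\ell}P_r .
\]
\item[(ii)] For $0<s\le1/\mu$, let $y_s$ be the smallest point of $[a\mu/2,r\mu]$ with $\iota(y_s/r)\le1/s$, and let $\Pi_s=\bbP(y\ge y_s)\ge P_r$. Then $\E\min(s,S)\le Cs\Pi_s$. Moreover $\bbP(S>s\mid\bx^*)\ge c$ when $y\ge y_s$ and $M\ge\mu-1$.
\item[(iii)] Let $\ell\to\infty$. Given any $y\in[a\mu/2,\mu+2]$ with $|y-\mu|\le\ell/\mu$, with probability $1-o(1)$ we have $M\ge\mu-1$ and $\Lambda/\ell^2\le\mu|R|\le C\ell\Lambda$.
\item[(iv)] $\mu^{-C}P_r\|\bD\|\le J\le C\mu P_r$ and $\mu^{-C}P_r\|\bD\|^2\le L\le C\mu^2P_r\|\bD\|$.
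\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:S1}, $\E[S\mid\bx^*]\le C/\iota(y/r)$ when $|y|\le r\mu$. Lemma~\ref{lem:label}(ii) and (iii) then give, for $0\le x_0\le r\mu$ and $\ell\ge0$,
\begin{equation}\label{eq:bulk}
\E[S;\ -x_0\le y\le x_0-\ell/\mu]\le Ce^{-c\ell}\,\frac{\bbP(y>x_0)}{\iota(x_0/r)} .
\end{equation}

(i) Take $x_0=r\mu$, and use $S\le C\mu$ on $\{|y|>r\mu\}$. This bounds $\E S$. Together with Lemma~\ref{lem:label}(ii), it also bounds the contribution of $|y-r\mu|>\ell/(4\mu)$ as claimed. What remains has $|y-r\mu|\le\ell/(4\mu)$ and $S>3\ell/(4\mu)$, so $rS(\bar z)>\ell/(2\mu)$. Since $\iota(\bar z)\ge\mu$, \eqref{eq:S1} shows that this restriction multiplies the conditional bounds $C/\iota(y/r)$ and $C\mu$ by $Ce^{-c\ell}$.

(ii) If $y_s=a\mu/2$, then $\Pi_s\ge1/2$ and the first claim is trivial. Otherwise $\iota(y_s/r)=1/s$. Use \eqref{eq:bulk} with $x_0=y_s$, together with $\bbP(|y|>y_s)\le2\Pi_s$. The second claim is \eqref{eq:S2}.

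(iii) The bound on $M$ and the upper bound on $|R|$ follow from Lemma~\ref{lem:label}(iv) and \eqref{eq:R}. If $K+|\eta|/\mu^2\ge\ell^{-3/2}\Lambda$, the conditional density of $\mu R$ is at most $C\ell^{3/2}/\Lambda$, which gives the lower bound. Otherwise the first term of \eqref{eq:R} has size at least $c\Lambda$, and the others are $O(\ell^{-1/2}\Lambda)$ with probability $1-o(1)$.

(iv) The upper bounds follow from (i) and $|R|\le C\mu\|\bD\|$. The event $r\mu\le y\le\mu+2$ has probability at least $P_r/2$. On it, apply (ii) with $s=1/\mu$ and (iii) with $\ell=\mu^3$. They give $|\zeta|\ge c\mu^{-7}\|\bD\|$ with conditional probability at least $c$.
\end{proof}

\subsection{The mean update}
Define $\psi=(S/r)\big(y\tanh(yS/r^2)-S\big)$ and
\begin{equation}\label{eq:NF}
N=\E[\psi;\ S<|R|],\qquad \bF=-\E[R\bx^*;\ |R|<S].
\end{equation}
Also put $\sigma^2=\E z_\xi^2$ and $A_0=I+(\sigma^2-1)\bu\bu^T$.

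\begin{lem}\label{lem:update}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\bv\in\mathcal R$ and $\|\bD\|\ge e^{-B}$. Then $\bbP(|R|<S)\le n^{-c_1}$ for a constant $c_1>0$. Moreover $f(\bv)\le n^{-c}$, $\hat A=A_0+O(n^{-c})$, and the part of $\hg$ orthogonal to $\bu$ is $O(n^{-c})$.
\item[(ii)] Let $\bv\in\mathcal R'$. Then $\hat L=(1+o(1))L$ and $\hg=N\bu+\bF+O(n^{-c}J)$. Moreover $\|\bF\|+|N|\le C\mu J$, $|N|\le C\mu^2L$, and
\begin{equation}\label{eq:Nlow}
N\ge c\,\bbP(y>r\mu,\ 1/\mu<S<|R|)-n^{-c}P_r .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bx'$ be the inactive instance with the smallest absolute residual. Given $(\bx^*,S)$, it is a standard Gaussian conditioned on $|y-\bx'\cdot\bv|=S$ and on $\bx'\cdot\bq^*<M$. Suppose first that the second condition is dropped. Then $\bx'\cdot\bu$ equals $(y-S)/r$ or $(y+S)/r$, with odds $e^{2yS/r^2}$ in favor of the former. The part of $\bx'$ orthogonal to $\bu$ is an independent standard Gaussian. The conditional mean of $(y-\bx'\cdot\bv)\bx'$ is therefore exactly $\psi\bu$.

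Call $(\bx^*,S)$ \emph{regular} if one of the two possible values of $\bx'\cdot\bu$ is at most $(1+\alpha_0)\mu$ in absolute value. In that case, under the law just described, the fourth moment of $\bx'\cdot\bu$ is at most $C\mu^4$, and $|\bx'\cdot\bu|>(1+2\alpha_0)\mu$ has probability at most $n^{-c}$. By \eqref{eq:p}, the dropped condition fails with probability at most $n^{-c}$. Restoring it changes the mean of $(y-\bx'\cdot\bv)\bx'$ by $O(n^{-c}S)$, and the mean of $\bx'\bx'^T$ by $O(n^{-c})$.

In the irregular case some inactive $|z_j|$ exceeds $(1+\alpha_0)\mu$, which has probability at most $n^{-c}$ given $\bx^*$. Off the discarded events, this case also requires $|y|>r\mu$. Its probability is thus at most $n^{-c}P_r$. Its contribution to $\E[\zeta\bx_\xi]$, and to $N$ when $\bv\in\mathcal R'$, is $O(n^{-c}P_r\|\bD\|)$.

(i) We have $|\bu\cdot\bq^*|\le1-4\alpha_0$. By this and \eqref{eq:smallball}, with probability $1-n^{-c}$ both $|\bx^*\cdot\bu|\le(1-\alpha_0)\mu$ and $|R|\ge n^{-\alpha_0}$. If also $|R|<S$, then no inactive $z_j$ lies in the interval of length $n^{-\alpha_0}/2$ that starts at $\bx^*\cdot\bu$ and points towards $y/r$. The expected count in this interval is at least $n^{\alpha_0-\alpha_0^2-o(1)}$. This proves the bound on $\bbP(|R|<S)$. We may therefore replace $\bx_\xi$ by $\bx'$ in the means of $\hat A$ and $\hg$, at a cost $O(n^{-c})$. The remaining claims follow from the preceding paragraphs and Lemma~\ref{lem:conc}.

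(ii) The preceding paragraphs and Lemma~\ref{lem:res}(iv) give $\E[\zeta\bx_\xi]=N\bu+\bF+O(n^{-c}J)$. Apply Lemma~\ref{lem:conc}(ii) with $U_1=\zeta/\|\bD\|$, and with $U_2=U_1$ or $U_2=\bx_\xi\cdot\be$ for unit $\be$. Both $J/\|\bD\|$ and $L/\|\bD\|^2$ are at least $n^{-\gamma^2-o(1)}\ge n^c\nu$. The sampling errors in $\hat L$ and $\hg$ are thus $O(n^{-c}L)$ and $O(n^{-c}J)$. The bound on $\bF$ is immediate. The bounds on $|N|$ follow from $|\psi|\le C\mu S$ and $|\psi|\le C(1+y^2)S^2$.

Finally, $\tanh x\ge\frac34\min(x,1)$ for $x\ge0$, so
\begin{equation}\label{eq:psi}
\psi\ge c\min(|y|S,\ y^2S^2)\qquad\text{whenever }|y|\ge4\max(S,1).
\end{equation}
The event $|y|<4$ contributes $O(n^{-2})$ to $N$, by \eqref{eq:S1}. The event $4\le|y|<4S$ forces $|y|>\frac54r\mu$. This has probability at most $n^{-c}P_r$, by Lemma~\ref{lem:label} and $r\ge0.9a$. Now \eqref{eq:Nlow} follows.
\end{proof}

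\subsection{Proof of Theorem~\ref{thm:ray}}\label{app:ray}

\emph{The first step.} By Lemma~\ref{lem:first}, $\bv^{(0)}\in\mathcal R$ and $\|\bv^{(0)}\|\le n^{-c}$. With probability $1-n^{-c}$ the label of a generic bag exceeds all its predictions, and then $z_\xi=\max_jz_j$. Hence $\sigma^2\sim\mu^2$ and, by Lemma~\ref{lem:conc}, $\bu\cdot\hg\sim a\mu^2$. Lemma~\ref{lem:update}(i) gives $f^{(1)}\le n^{-c}$ and
\[
\bv^{(1)}=(a+o(1))\bu^{(0)}+O(n^{-c}).
\]

\emph{Later steps.} Let $T_1$ be the first $t\ge1$ at which $\beta>-B$ or $r>1+B/\mu^2$. Consider an iterate $\bv$ at a time $1\le t<T_1$. Assume inductively that $r\ge\|\bv^{(1)}\|$ and $\|\bu-\bu^{(0)}\|\le\mu^{-5}$. Then $\bv\in\mathcal R'$.

Put $h=1-\bv\cdot\bv^*$, so that $B/\mu^2\le h\le3$ and $r\le1+h$. The part of $\bv$ orthogonal to $\bv^*$ has squared length $r^2-(1-h)^2\le4h$. Lemma~\ref{lem:first} therefore gives
\[
|\bv\cdot\bw|\le CB^{1/4}\sqrt h/\mu+C\mu^{-5}=o(h).
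\]
We claim that
\begin{equation}\label{eq:off}
\E[S;\ |R|<S]\le\mu^{-20}P_r .
\end{equation}
Fix $\alpha>0$ so small that $P_{a+\alpha}\ge n^{-c_1/2}$. For $r\le a+\alpha$ the claim follows from Lemma~\ref{lem:update}(i). For $r>a+\alpha$, apply Lemma~\ref{lem:res}(i) with $\ell=ah\mu^2/12\ge cB$. At a cost $e^{-cB}P_r$, we may assume $y\ge a\mu/2$ and $S\le ah\mu/12$. Then
\[
R=-hy+(\bv\cdot\bw)(\bx^*\cdot\bw)+\|\bv_\perp\|Z\le-ah\mu/3+2\sqrt h\,|Z| .
\]
So $|R|<S$ forces $|Z|\ge a\sqrt h\,\mu/8\ge c\sqrt B$. As $Z$ is independent of $S$, this part contributes at most $e^{-cB}\E S$. This proves \eqref{eq:off}.

It follows that $\|\bF\|\le\mu^{-18}P_r$. Combining \eqref{eq:Nlow} and \eqref{eq:off} with Lemma~\ref{lem:res}(ii) for $s=1/\mu$ gives $N\ge cP_r$. Also $N\le C\mu J\le C\mu^2P_r$. Since $r\ge a-o(1)$ and $S\le(|y|-r\mu)_++1$, we have $L=o(\mu^2)$. This gives $N=o(\mu^2)$ and, because $rz_\xi=y-\zeta$, also $\sigma\asymp\mu$. By \eqref{eq:descent} and Lemma~\ref{lem:update},
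\[
\bv^+-\bv=\frac N{\sigma^2}\big(\bu+O(\mu^{-10})\big).
\]
The length thus increases by an amount that is $o(1)$ and lies between $c\mu^{-2}P_r$ and $CP_r$. The direction changes by at most $C\mu^{-10}$ times this amount. Summing over the steps closes the induction. Lemma~\ref{lem:update}(i) gives the bound on $f^{(t)}$.

\emph{Counting steps.} Let $I(r)=(r-a)_+^2/b^2$ and $r_t=\|\bv^{(t)}\|$. By Lemma~\ref{lem:label}(i), the increment at length $r$ is $n^{-I(r)+o(1)}$. Hence $T_1<\infty$, and $t\le n^{I(r_t)+o(1)}$ for $t\le T_1$. For fixed $\alpha'>0$ and $r_t>a+2\alpha'$, crossing $[r_t-\alpha',r_t]$ takes at least $n^{I(r_t-\alpha')-o(1)}$ steps. Therefore $\ln t/\ln n=I(r_t)+o(1)$ uniformly, which is the stated formula. At time $T_1$ we have $r=1+o(1)$. So $T_1=n^{\gamma^2+o(1)}$, and the step into $T_1$ has length $O(n^{-c})$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}(a) for $\theta>0$}
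Lemmas~\ref{lem:label}(ii), \ref{lem:res}(iv) and~\ref{lem:update}(ii) give
\begin{equation}\label{eq:shell}
\inf_{\mathcal S}\hat L\ge\mu^{-C}P_1 .
\end{equation}
By Lemma~\ref{lem:first}, $\sin\delta_0\ge c\mu^{-1+\epsilon}$. At time $T_1$, therefore,
\[
\bv\cdot\bv^*\le(1+2B/\mu^2)(1-c\mu^{-2+2\epsilon})<1-B/\mu^2 .
\]
By the definition of $T_1$ we must have $r>1+B/\mu^2$. This iterate lies outside $\mathcal S$, and its loss satisfies
\[
\hat L\le\mu^CP_r\le\mu^Ce^{-cB}P_1 .
\]
This is below the level \eqref{eq:shell}, and it is at most $n^{-c}$. By Lemma~\ref{lem:barrier}(iii), all later iterates have $\|\bD\|>\mu^{-22}$. By Lemma~\ref{lem:barrier}(i), $f^{(t)}\le n^{-c}$ for all $t>T_1$. Lemma~\ref{lem:first} and Theorem~\ref{thm:ray} cover $t\le T_1$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}(b) for $\theta>0$}
Put $\lambda=\mu^{-\epsilon/5}$ and $Q=\E[R^2;|R|<S]=-\bD\cdot\bF$. Define a window of estimates and two events for a bag:
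\begin{gather*}
\mathcal W=\{\bv:\ |\beta|\le3B,\ |\eta|\le3B,\ K\le1,\ \|\bD\|\ge e^{-B}\},\\
\mathcal B'=\{|y-\mu|\le B^2/\mu,\ |M-\mu|\le B^2/\mu\},\qquad \mathcal B=\mathcal B'\cap\{|Z|\le B^2\}.
\end{gather*}
We have $\mathcal W\subset\mathcal R'$. On $\mathcal W$, $|r-1|\le4B/\mu^2$ and $e^{-CB}P_1\le P_r\le e^{CB}P_1$.

\begin{lem}\label{lem:local}
\leavevmode
\begin{enumerate}
\item[(i)] On $\mathcal W$, $\E[S;\mathcal B^c]\le e^{-cB^2}P_1$ and $Q\ge e^{-CB}P_1$.
\item[(ii)] The bounds $L\le C\ell^6Q$ and $J\le C\ell^5\mu Q/\Lambda$ hold with $\ell=B^2$ if $\bv\in\mathcal W$ and $\Lambda\le\lambda$. They hold with $\ell=\mu^3$ if $0<\|\bD\|\le\mu^{-22}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Lemma~\ref{lem:res}(i) handles the condition on $y$ in $\mathcal B$, and independence handles the condition on $Z$. The conditional bounds on $S$ in the proof of Lemma~\ref{lem:res} depend on $\bx^*$ only through $y$. Hence Lemma~\ref{lem:label}(iv) handles the condition on $M$.

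The event $12B/\mu\le y-\mu\le13B/\mu$ has probability at least $e^{-CB}P_1$. On it, \eqref{eq:R} and Lemma~\ref{lem:res}(iii) give $\Lambda/B^4\le\mu|R|\le7B$ with conditional probability $1-o(1)$. Given such an $\bx^*$, with probability at least $c$ all inactive $z_j$ are below $\mu$. Then $S\ge8B/\mu>|R|$. Since $\Lambda\ge ce^{-B}$, the bound on $Q$ follows.

(ii) Let $s=C\ell\Lambda/\mu$, which is at most $1/\mu$. In the first case $|R|\le s$ on $\mathcal B$, and $\mathcal B^c$ is handled by (i). In the second case $|R|\le s$ off the discarded events. Lemma~\ref{lem:res}(ii) gives $J\le Cs\Pi_s$ and $L\le Cs^2\Pi_s$.

The event $y_s\le y\le\mu+\min(\ell/\mu,2)$ has probability at least $\Pi_s/2$. On it $|y-\mu|\le\ell/\mu$; in the first case this is because $\iota(y_s/r)\le1/s\le e^{2B}$ forces $y_s\ge\mu-CB/\mu$. Lemma~\ref{lem:res}(ii) and (iii) now give
\[
Q\ge c\Big(\frac{\Lambda}{\mu\ell^2}\Big)^2\Pi_s\ge c\ell^{-6}s^2\Pi_s .\qedhere
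\]
\end{proof}

\emph{Increments in the window.} Call a quantity \emph{negligible} if it is $O(e^{-cB^2}P_1)$. On $\mathcal W$, a negligible quantity remains $o(Q)$ after multiplication by $e^{CB}$. A step from $\mathcal W$ has length at most $n^{-\gamma^2+o(1)}$. It therefore changes $\beta$, $\eta$ and $K$ by $O(n^{-c})$, and its squared length is negligible.

Write $\dd(\cdot)$ for the increment over one step, and let $D=1-\bu\cdot\bv^*$. Since $|r\sigma-(\E y^2)^{1/2}|\le L^{1/2}\le n^{-c}$, we may replace $\sigma^2$ by $\E y^2/r^2$ from now on. Lemma~\ref{lem:update} and the identity $\bv^*\cdot\bF=r\bu\cdot\bF+Q$ give, up to negligible terms,
\begin{equation}\label{eq:incr}
\dd r=\frac{N+\bu\cdot\bF}{\sigma^2},\qquad r\,\dd\bu=\bF-(\bu\cdot\bF)\bu,\qquad r\,\dd D=-Q-(\bD\cdot\bu)(\bu\cdot\bF).
\end{equation}
In particular $\dd\bv=\bF-\omega\bv$ up to negligible terms, with $|\omega|\le C\mu J$. Direct computation on $\mathcal W$ gives
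\begin{equation}\label{eq:geom}
\mu^2r\,\bD\cdot\bu=\beta+K^2+O(B^2/\mu^2),\qquad \mu^2D=(\tfrac12+o(1))K^2+O(B^2/\mu^2).
\end{equation}

We also need the direction of $\bF$. Let $\bar R=\E[R\mid y,M]$. On $\mathcal B'$ we have $\mu\bar R=\rho+O(B^3/\mu^2)$ and $\bx^*\cdot\bw=(\gamma+o(1))\mu$. Given $(y,M,S,|R|)$, the mean of $R$ is $|R|\tanh(\mu^2|R|\bar R/K^2)$, read as $|R|\sgn\bar R$ if $K=0$. Define
\[
\Gamma=\mu\,\E\big[|R|\tanh(\mu^2|R||\bar R|/K^2);\ |R|<S,\ \mathcal B'\big]\ge0 .
\]
If $|\rho|\ge\lambda^3$, then $\bar R$ has the sign of $\rho$ throughout $\mathcal B'$. In that case, up to negligible terms,
\begin{equation}\label{eq:sign}
\bv^*\cdot\bF=-(1+o(1))\,\Gamma\sgn\rho,\qquad \bw\cdot\bF=-(\gamma+o(1))\,\Gamma\sgn\rho .
\end{equation}

\emph{Entry into the window.} By Lemma~\ref{lem:first}, $\delta_0\le C\mu^{-1-\epsilon}$. At time $T_1$ we have $\beta\le-B+o(1)$, and hence $r<1$. The definition of $T_1$, Lemma~\ref{lem:first} and Theorem~\ref{thm:ray} then give
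\[
\beta=-B+o(1),\qquad K\le\lambda^4,\qquad|\eta|\le\lambda^4\qquad\text{at time }T_1.
\]
If $r_1$ is the length at this time, the loss is at most $\mu^CP_{r_1}$. A point of $\mathcal W$ with $\beta\le-2B$ has loss at least $\mu^{-C}e^{cB}P_{r_1}$, by Lemmas~\ref{lem:label}(ii) and~\ref{lem:res}(iv). So no later iterate is such a point.

We now show that every iterate $\bv\ne\bv^*$ from time $T_1$ on lies in $\mathcal R'$ and satisfies
\begin{equation}\label{eq:star}
-\bD\cdot\hg\ge Q/2\ge n^{-o(1)}L .
\end{equation}
The second inequality holds on $\mathcal W$, and for $\|\bD\|\le\mu^{-22}$, by Lemmas~\ref{lem:res}(iv) and~\ref{lem:local}. For the first we use
\begin{equation}\label{eq:Dg}
\bD\cdot\hg=-Q+(\bD\cdot\bu)N+O(n^{-c}\|\bD\|J).
\end{equation}
On $\mathcal W$ the error term is negligible. So is the negative part of $N$, by \eqref{eq:Nlow}.

\emph{Stage 1: falling into the valley.} Suppose $\bv\in\mathcal W$ and $\rho\le-\lambda^3$. By \eqref{eq:incr}, \eqref{eq:geom} and \eqref{eq:sign},
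\[
r\,\dd D\le-(1-o(1))Q+CB\mu^{-2}\Gamma,\qquad r\,\dd(\bu\cdot\bw)\ge\tfrac\gamma2\Gamma-o(Q).
\]
Hence both $D-\mu^{-1}\bu\cdot\bw$ and $D-\bu\cdot\bw$ decrease. Since $|\bu\cdot\bw|\le CB/\mu^2$, the first shows that $D$ exceeds its entry value by at most $CB/\mu^3$. Thus $K\le2\lambda^4$. The second shows that $\bu\cdot\bw$ falls below its entry value by at most the entry value of $D$. Thus $\eta\ge-2\lambda^4$.

These bounds hold as long as $\rho\le-\lambda^3$, and for one more step. They imply $-2B<\beta\le-\lambda^3/2$ and $|\eta|\le2B$, so the iterates stay in $\mathcal W$. By \eqref{eq:geom}, $\bD\cdot\bu<0$, and \eqref{eq:Dg} gives \eqref{eq:star}.

\emph{Stage 2: following the valley.} If Stage 1 ends, the iterate has $\beta<0$ and lies in
\[
\mathcal V=\{|\rho|\le2\lambda^3,\ K\le2\lambda^2,\ -2B<\beta\le\lambda\}.
\]
On $\mathcal V\cap\mathcal W$, Lemma~\ref{lem:local}(ii) gives
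\begin{equation}\label{eq:valley}
L\le CB^{12}Q,\qquad \mu J\le CB^{10}\mu^2Q/\Lambda .
\end{equation}
Here $\bD\cdot\bu\le2\lambda/\mu^2$. Up to negligible terms, $(\bD\cdot\bu)N\le C\lambda L=o(Q)$, so \eqref{eq:star} holds. We check that the iterates cannot leave $\mathcal V$ while $\|\bD\|\ge e^{-B}$. As the steps are short, three cases suffice.

First let $K\ge\lambda^2$. Up to negligible terms,
\[
\bv_\perp\cdot\bF=-\E[R(R-\bar R);\ |R|<S]\le-Q+C\lambda^3J/\mu .
\]
By \eqref{eq:valley} with $\Lambda\ge\lambda^2$,
\[
\tfrac12\,\dd(K^2)=\mu^2\bv_\perp\cdot\bF-\omega K^2+o(Q)\le-(1-o(1))\mu^2Q+C\lambda^3\mu J<0 .
\]

Next let $|\rho|\ge\lambda^3$. On $\mathcal B$ we have $\mu|R|\le1$ and $\mu|\bar R|/K^2\ge c/\lambda\ge1$. The hyperbolic tangent in $\Gamma$ is therefore at least $\mu|R|/2$, and $\Gamma\ge c\mu^2Q$. Up to negligible terms, $\dd\rho=\gamma\mu^2\bw\cdot\bF-\omega\eta+\dd\beta$. By \eqref{eq:sign}, the first term has sign opposite to $\rho$ and size at least $c\mu^4Q$. Since $\beta=\mu^2(r(1-D)-1)$, \eqref{eq:incr} and \eqref{eq:valley} give
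\[
|\omega\eta|+|\dd\beta|\le CB\mu J+C\mu^2Q\le CB^{11}\lambda^{-3}\mu^2Q=o(\mu^4Q).
\]
So $|\rho|$ decreases.

It remains to exclude $\beta>\lambda$. Let
\[
H(r)=\exp\big(\tfrac12(1-r^{-2})\E y^2\big),\qquad W=H(r)D+\int_1^r(x-1)H'(x)\,dx .
\]
On $\mathcal W$, the quantities $H$ and $1/H$ and the first two derivatives of $W$ are at most $e^{CB}$. We have $H'=\sigma^2H/r$ and $D+r-1=\bD\cdot\bu$. The terms containing $\bu\cdot\bF$ in \eqref{eq:incr} therefore cancel, and
\[
\dd W=\frac{H(r)}r\big((\bD\cdot\bu)N-Q+o(Q)\big)<0 .
\]
When $\beta$ first becomes nonnegative, both $D$ and $r-1$ are $O(\lambda^4/\mu^2)$, so $W\le C\lambda^4/\mu^2$. If later $\beta>\lambda$, then $r-1>\lambda/\mu^2$ and $W\ge c\lambda^2/\mu^2$. This contradicts the decrease of $W$.

\emph{Stage 3: inside the shell.} If an iterate has $\|\bD\|<e^{-B}$, its loss is at most $\mu^Ce^{-B}P_1$, by Lemma~\ref{lem:res}(iv). By \eqref{eq:shell} and Lemma~\ref{lem:barrier}(iii), all later iterates have $\|\bD\|<\mu^{-23}$. There Lemma~\ref{lem:local}(ii) gives $\|\bD\||N|\le C\mu^{-23+2+18}Q=o(Q)$ and $\|\bD\|J\le\mu^CQ$. So \eqref{eq:Dg} gives \eqref{eq:star} again.

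\emph{The number of steps.} Lemma~\ref{lem:conc} gives $\|\hat A\|\le C\mu^2$. From time $T_1$ on, \eqref{eq:descent}, \eqref{eq:star} and Lemma~\ref{lem:res}(iv) yield
\[
\hat L(\bv)-\hat L(\bv^+)\ge\frac{(\bD\cdot\hg)^2}{C\mu^2\|\bD\|^2}\ge n^{-o(1)}\frac{L^2}{\|\bD\|^2}\ge n^{-\gamma^2-o(1)}\hat L(\bv).
\]
Also $\|\bD\|^2\le n\hat L$. Thus $\|\bD\|\le m^{-5}$ after $n^{\gamma^2+o(1)}\ln m$ steps.

Since $m\ge dn^2$, a union bound shows that, with high probability, all instances have norm at most $m$ and $|(\bx^k_i-\bx^k_j)\cdot\bv^*|\ge m^{-3}$ for all $k$ and $i\ne j$. On this event any $\bv$ with $\|\bD\|\le m^{-5}$ assigns every bag correctly. \qed

\subsection{Proof of Theorem~\ref{thm:threshold} for $\theta=0$}\label{app:aligned}
Now $y=M$. Let $\bv_\perp$ be the part of $\bv$ orthogonal to $\bv^*$, and put $\beta=\mu^2\bD\cdot\bv^*$, $K=\mu\|\bv_\perp\|$ and $\Lambda=|\beta|+K$. Then $\mu\|\bD\|\le\Lambda\le2\mu^2\|\bD\|$ and $\mu R=\beta y/\mu+KZ$. Hence $\bbP(\mu|R|>c\Lambda)\ge3/4$ for $\bv\ne\bv^*$, and Lemma~\ref{lem:conc} gives
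\begin{equation}\label{eq:alsb}
\hP(\mu|R|\ge c\Lambda)\ge1/2\qquad\text{for every }\bv .
\end{equation}

\emph{Local contraction.} Let $G_j=y-\bx_j\cdot\bv^*\ge0$, and discard the event $\max_j|\bx_j\cdot\bv^*|>C\mu$. The expected number of inactive $j$ with $G_j\le\tau/\mu$ is then at most
\[
\frac\tau\mu e^{C\tau}\,n(n-1)\int\phi^2\Phi^{n-2}=\frac\tau\mu e^{C\tau}\,\E M\le C\tau e^{C\tau}.
\]
If $j$ is assigned, then
\begin{equation}\label{eq:gap}
G_j\le|\bx^*\cdot\bD|+|\bx_j\cdot\bD|\le C\Lambda\mu^{-1}(1+|Z|+|Z_j|).
\end{equation}
Here $Z$ and $Z_j$ are the coordinates of $\bx^*$ and $\bx_j$ along $\bv_\perp$, which are independent of the gaps. For $\Lambda\le1$ it follows that
\[
\bbP(\xi\ne\xi^*)\le C\Lambda+n^{-10},\qquad \E G_\xi^2\le C\Lambda^3/\mu^2+n^{-4}\|\bD\|^2 .
\]
Apply Lemma~\ref{lem:conc}, with $U_1=U_2=G_\xi/\|\bD\|$ in part (ii). For $0<\Lambda\le\mu^{-\epsilon/2}$ it gives $f(\bv)=1-o(1)$ and $\hE G_\xi^2=o(\Lambda^2/\mu^2)$.

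The vector $X(\bxi)(\bv^+-\bv^*)$ is an orthogonal projection of the vector of gaps $G_\xi$. Restricting to correctly assigned bags and using \eqref{eq:alsb} for $\bv^+$, we obtain
\begin{equation}\label{eq:contract}
\Lambda(\bv^+)^2\le C\mu^2\,\hE G_\xi^2\le\Lambda(\bv)^2/4 .
\end{equation}
The same restriction, with \eqref{eq:alsb} for $\bv$, gives $\hat L\ge c\|\bD\|^2$. In particular $\inf_{\mathcal S}\hat L\ge c\mu^{-46}$.

\emph{Part (b).} With probability $1-n^{-c}$, the vector $\bv^{(0)}$ assigns a generic bag to the instance maximizing $\bx_j\cdot\bu^{(0)}$. This instance satisfies \eqref{eq:gap} with $\bD=\bu^{(0)}-\bv^*$, for which $\Lambda\le C\mu^{-\epsilon}$ by Lemma~\ref{lem:first}. Apply Lemma~\ref{lem:conc}, now with $U_1=U_2=G_\xi$. It gives $f^{(1)}=1-o(1)$ and $\mu^2\hE G_\xi^2\le C\mu^{-3\epsilon}$. The first inequality of \eqref{eq:contract} then gives $\Lambda(\bv^{(1)})\le\mu^{-\epsilon/2}$. From there $\Lambda$ at least halves at each step. After $C\ln m$ steps $\|\bD\|\le m^{-5}$, and the assignment is exact as before.

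\emph{Part (a).} Let $\delta$ be the angle between $\bu$ and $\bv^*$. Suppose that $\mu\sin\delta\ge c\mu^{\epsilon}$, which holds initially by Lemma~\ref{lem:first}. Suppose also that $r\le n^{-c}$ or $|r-1|\le B/\mu^2$.

Outside an event of probability $e^{-cB^2}$, both $y$ and $\max_jz_j$ lie within $B^2/\mu$ of $\mu$, and $\bx^*\cdot\bu\le\mu-\frac14\mu\sin^2\delta$. Then $|z_\xi-\mu|\le CB^2/\mu$, so the assigned instance is inactive. For such $y$, a Gaussian tail bound gives
\begin{equation}\label{eq:pal}
p(z)\ge1-\exp(-c\mu^{2\epsilon})\qquad\text{whenever }|z-\mu|\le CB^2/\mu .
\end{equation}
Condition on $\bx^*$ and the $z_j$, and use Lemma~\ref{lem:conc}. We obtain $f(\bv)\le e^{-cB^2}$, $\hat A=A_0+O(e^{-cB^2})$ and $\hg=\E[\zeta z_\xi]\bu+O(e^{-cB^2})$, with $\sigma\sim\mu$. Thus
\[
\bv^+=\big(r+\sigma^{-2}\E[\zeta z_\xi]\big)\bu+O(e^{-cB^2})=\frac{\E[yz_\xi]}{\E z_\xi^2}\,\bu+O(e^{-cB^2}).
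\]

In the first step, outside the exceptional event, $z_\xi=\max_jz_j$. This maximum has the same law as $y$. Hence
\[
\|\bv^{(1)}\|=1-\frac{\E(y-\max_jz_j)^2}{2\E y^2}+O(e^{-cB^2})=1+O(B^4/\mu^4).
\]

Now let $|r-1|\le B/\mu^2$. With probability $1-e^{-cB^2}$ we have $|y-\mu|\le B^2/\mu$ and $S<\min(|R|,CB^2/\mu)$. On this event, both points $(y\pm S)/r$ are covered by \eqref{eq:pal}. The computation that opens the proof of Lemma~\ref{lem:update} then shows that the mean of $\zeta z_\xi$ given $(\bx^*,S)$ is $\psi+O(e^{-cB^2})$. Here $\psi\le CB^2$, and \eqref{eq:psi} applies. With probability at least $e^{-CB}$ we have $y>r\mu+1/\mu$ and all inactive $z_j\le\mu$, so that $S>1/\mu$. Therefore
\[
e^{-CB}\le\E[\zeta z_\xi]\le CB^2 .
\]

The length thus increases at each step, and enters $(1+B/\mu^2,\ 1+CB^2/\mu^2]$ within $e^{CB}$ steps. Meanwhile the direction changes by $O(e^{-cB^2})$ in total, so the assumption on $\delta$ persists.

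For a length in this interval, with probability $1-e^{-cB}$ we have $|y-\mu|\le B/(4\mu)$. Then $\mu-CB^2/\mu\le y/r\le\mu-B/(2\mu)$, so $\iota(y/r)\ge e^{B/3}$. By \eqref{eq:pal}, $S\le e^{-B/4}$ with probability $1-e^{-cB}$. Cauchy--Schwarz and Lemma~\ref{lem:conc} give $\hat L\le e^{-cB}$.

This iterate lies outside $\mathcal S$, and its loss is below $\min(\mu^{-52},\inf_{\mathcal S}\hat L)$. By Lemma~\ref{lem:barrier}(iii) and (i), the match fraction is at most $e^{-cB}$ at all later times. \qed

\end{document}
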